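# Decomposability of partially defined Boolean functions under prescribed overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of recognizing decomposability of partially defined Boolean functions for every fixed number of variable sets and every fixed pattern of overlaps among them, the component functions being unrestricted. An explicit test, which uses only the inclusions between the sets, separates the patterns solvable in linear time from the NP-complete ones.

## 1. Introduction

Suppose that some binary vectors have been classified as true or false, and that sets $S_0,S_1,\dots,S_k$ of their components are specified. We ask whether the classification can be reproduced by a function of the form $g(S_0,h_1(S_1),\dots,h_k(S_k))$.

For an illustration, let the components be the outcomes of medical tests, and let the $l$-th specialist give a yes-or-no opinion after seeing the tests in $S_l$. The question is whether these opinions, together with the tests in $S_0$, can account for the recorded diagnoses. Two specialists may share some tests, one may see everything that another sees, or every test may be hidden from exactly one of them. Such overlaps are usually known in advance, and they affect the difficulty of the problem.

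Formally, a *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$. An *extension* of it is a Boolean function equal to 1 on $T$ and to 0 on $F$. Boros, Gurvich, Hammer, Ibaraki and Kogan [4, Theorem 1] gave polynomial algorithms for the existence of extensions $g(S_0,h_1(S_1))$ and $g(h_1(S_1),h_2(S_2))$, and of extensions $g(S_0,h_1(S_1),h_2(S_2))$ with very small $S_0$. They proved NP-completeness for the last scheme in general and for $g(h_1(S_1),h_2(S_2),h_3(S_3))$, using pairwise disjoint sets.

Later papers treat positive and Horn components [8] and the search for the sets themselves [10]. When the scheme consists of repeated copies of two disjoint sets, the problem is the exact biclustering of a binary matrix with missing entries [11]. By results of Bulteau, Froese, Hartung and Niedermeier [5], this is polynomial if one side has two clusters and NP-hard if both have at least three. A dichotomy for a related problem, edge coloring with forbidden colored cliques, was recently obtained in [2]. These results do not say which nested or overlapping schemes are tractable.

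In this paper we answer that question for every fixed $k$ and every fixed Venn diagram of the sets. All tractable cases are solved in linear time, and the boundary is given by a numerical recurrence. We also speed up the algorithm of [4] for small $S_0$.

## 2. Main results

Let $m=|T|+|F|$. It suffices to study schemes

$$f=g(h_1(S_1),\dots,h_k(S_k)).\tag{1}$$

Indeed, direct access to $S_0$ is equivalent to having $2^k$ additional inner functions on $S_0$. In one direction, take the functions $g(S_0,\beta)$, $\beta\in\{0,1\}^k$, and let the outer function select the right one. In the other, $g$ can itself compute any function of $S_0$. Thus **a set $S_0$, if present, is always replaced by $2^k$ copies of it.**

Let $I=\{1,\dots,k\}$. A *pattern* is a family $\mathcal R$ of nonempty subsets of $I$, called *regions*, whose union is $I$. Sets $S_1,\dots,S_k$ *conform* to $\mathcal R$ if, for every variable $x$, the set $\{l\mid x\in S_l\}$ is empty or is a region. So $\mathcal R$ lists the parts of the Venn diagram which may be occupied.

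**Problem DEC($\mathcal R$)**

*Instance:* A pdBf $(T,F)$ and sets $S_1,\dots,S_k$ conforming to $\mathcal R$.

*Question:* Does $(T,F)$ have an extension of scheme (1)?

We write $l\preceq t$, and say that $l$ is *below* $t$, if every region containing $l$ contains $t$. This means that the pattern forces $S_l\subseteq S_t$. Two indices are *equivalent* if each is below the other, and the equivalence classes are called *groups*. The following procedure looks only at this preorder.

**Algorithm CLASSIFY**

0. If there are distinct equivalent indices $a,a'$ such that at most one index is not below $a$, answer *easy* and stop.
1. Put $J:=I$ and $N:=2$.
2. If $J=\emptyset$ or $N=1$, answer *easy* and stop.
3. If $J$ has only one maximal group $L$, put $J:=J\setminus L$ and $N:=\binom{N}{\min(N,\,2^{|L|})}$, and go to Step 2.
4. If $J$ has exactly two maximal indices $a,b$, and all its other indices are below both, put $J:=J\setminus\{a,b\}$ and $N:=N^2(N^2-1)/4$, and go to Step 2.
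5. Answer *hard*.

**Theorem 1.** *Let $\mathcal R$ be a fixed pattern.*

(a) *If CLASSIFY answers easy, then DEC($\mathcal R$) can be solved in time $O(mn)$, with a constant depending on $\mathcal R$.*

(b) *If it answers hard, then DEC($\mathcal R$) is NP-complete, even when every region is required to be occupied.*

In particular, relations such as $S_1\cap S_2=\emptyset$ or $S_1\subseteq S_2\cup S_3$ matter only through the pairwise inclusions they force. Running CLASSIFY on the preorders of three sets (see Table 1) gives the exact extent of the two hardness results of [4].

**Corollary 1.** *Fix a pattern for three sets, and let inclusions refer to those forced by the pattern.*

(a) *Scheme $g(S_0,h_1(S_1),h_2(S_2))$ can be decided in linear time if one set contains the other two, or $S_0\subseteq S_1\cap S_2$, or $S_1\subseteq S_0$, or $S_2\subseteq S_0$. Otherwise it is NP-complete.*

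(b) *Scheme $g(h_1(S_1),h_2(S_2),h_3(S_3))$ can be decided in linear time if one set contains the other two, or one is contained in the other two, or two are equal. Otherwise it is NP-complete.*

For longer schemes the actual value of $N$ matters.

**Example 1.** Let $S_1,S_2$ be incomparable, and let $S_3,S_4$ be incomparable subsets of $S_1\cap S_2$. Let $d\ge1$ further functions use one set $S\subseteq S_3\cap S_4$, and let three more use pairwise incomparable subsets of $S$. The first values of $N$ are $2,3,18$, and the next is 1 exactly when $2^d\ge18$. Hence the problem is NP-complete for $d\le4$ and solvable in linear time for $d\ge5$.

Our second result concerns the remaining case of [4, Theorem 1]. Let $\nu$ be the number of distinct projections of $T\cup F$ on $S_0$. The algorithm given there solves $16^\nu$ quadratic systems.

**Theorem 2.** *For arbitrary sets $S_0,S_1,S_2$, the existence of an extension of scheme $g(S_0,h_1(S_1),h_2(S_2))$ can be decided in time $O(mn+6^\nu m)$.*

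Theorem 1(a) is proved in Sections 4 and 5, Theorem 1(b) in Sections 6–9, and Theorem 2 in Section 10.

## 3. Basic notations

We use a variant of the structure hypergraph of [4]. For $K\subseteq I$, a *$K$-table* is a finite set $E$ of *examples*, each labeled true (1) or false (0), together with a partition of $E$ into *$l$-classes* for every $l\in K$. We require that every $t$-class lie within an $l$-class whenever $l\preceq t$.

A function $g:\{0,1\}^K\to\{0,1\}$ *solves* the table if there are maps $h_l:E\to\{0,1\}$, constant on $l$-classes, such that $g((h_l(e))_{l\in K})$ is the label of $e$ for all $e\in E$. The function and the maps together form a *solution*. For $K=\emptyset$ the function is a constant.

An instance of DEC($\mathcal R$) gives an $I$-table whose $l$-classes are the sets of vectors with a common projection on $S_l$. The required extension exists exactly when this table has a solution. In particular, the problem is in NP.

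Consider a visit of CLASSIFY to Step 2, and write $K=I\setminus J$ from now on. Every index of $J$ is strictly below every index of $K$. For $L\subseteq J$, split a $(K\cup L)$-table into *cells*, two examples being in the same cell if they share their $l$-class for all $l\in L$. Each cell is a $K$-table, and no class of an index in $K$ meets two cells.

For a function $g$ on $\{0,1\}^{K\cup L}$ and $\beta\in\{0,1\}^L$, the *slice* $g^\beta$ is obtained by fixing the arguments in $L$ to $\beta$. The maps $h_l$, $l\in K$, can be chosen separately in each cell, so we have:

**Proposition 1.** *A function $g$ solves a $(K\cup L)$-table if and only if there are maps $h_l$, $l\in L$, constant on $l$-classes, such that every cell is solved by the slice $g^\beta$, where $\beta$ is the value of $(h_l)_{l\in L}$ on that cell.*

## 4. The number of essential outer functions

We say that $g'$ *dominates* $g$ if it solves every table that $g$ solves. The next proposition explains the number $N$.

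**Proposition 2.** *At every visit to Step 2 there are functions $g_1,\dots,g_N$ on $\{0,1\}^K$ and nonempty $K$-tables $C_1,\dots,C_N$ such that*

(i) *every function on $\{0,1\}^K$ is dominated by some $g_t$;*

(ii) *$g_t$ solves $C_t$, and no function solves two of the tables $C_1,\dots,C_N$.*

**Proof.** Initially take the constants 1 and 0, and the two tables with one example. Suppose that the statement holds before an application of Step 3 or 4, so that $N\ge2$.

*Step 3.* Let $q=2^{|L|}$. All indices of $L$ have the same classes, so each cell may choose its slice freely. For every $Z\subseteq\{1,\dots,N\}$ of size $\min(N,q)$, take a function $g_Z$ whose set of slices is $\{g_t\mid t\in Z\}$, and let $C_Z$ be the table whose cells are the $C_t$, $t\in Z$.

By (i) and Proposition 1, every function is dominated by some $g_Z$. Clearly $g_Z$ solves $C_Z$. If $Z\ne Z'$, then $|Z\cup Z'|>q$. A function solving both $C_Z$ and $C_{Z'}$ would therefore need more than $q$ slices, by (ii).

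*Step 4.* For a $2\times2$ matrix $M$ over $\{1,\dots,N\}$, let $g_M$ have the slices $g_{M(\alpha,\beta)}$. Every function is dominated by some $g_M$, and exchanging the rows or the columns of $M$ does not change the tables solved.

Call $M$ *proper* if its rows differ and its columns differ. If both rows equal $(x,y)$, the second row need never be used. We can replace it by $(y,x)$ if $x\ne y$, and by $(x,z)$ with $z\ne x$ otherwise. Equal columns are treated symmetrically. Hence proper matrices suffice in (i).

There are $N^4-2N^2+N$ proper matrices. None is fixed by a single exchange, and $N^2-N$ are fixed by the two exchanges together. By Burnside's lemma they form $(N^4-N^2)/4$ orbits. Choose one matrix $M$ from each orbit. Let $C_M$ have two $a$-classes and two $b$-classes, the cell in position $(\alpha,\beta)$ being a copy of $C_{M(\alpha,\beta)}$. Then $g_M$ solves $C_M$.

If $g_{M'}$ solves $C_M$, then (ii) gives $M'(h_a(\alpha),h_b(\beta))=M(\alpha,\beta)$ for all $\alpha,\beta$. Since $M$ is proper, $h_a$ and $h_b$ are bijections, and $M'$ is in the orbit of $M$. By domination, no function solves two of the chosen tables. $\square$

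When $N\ge2$, the tables $C_1,C_2$ can serve as labels. Given an $L$-table $H$ with $L\subseteq J$, form the $(K\cup L)$-table $H^+$ by replacing each true example with a new copy of $C_1$ and each false example with a new copy of $C_2$. Each copy keeps its own classes for the indices in $K$, and inherits those of the replaced example for the indices in $L$.

For a function $f$ on $\{0,1\}^L$, let $f^+$ have the slice $g_1$ where $f=1$ and the slice $g_2$ where $f=0$. Propositions 1 and 2 give

$$f\text{ solves }H\ \Longrightarrow\ f^+\text{ solves }H^+,\qquad g\text{ solves }H^+\ \Longrightarrow\ \hat g\text{ solves }H,\tag{2}$$

where $\hat g(\beta)=1$ exactly when $g^\beta$ solves $C_1$.

**Proposition 3.** *If $K\ne\emptyset$ and $N\ge2$, there are $K$-tables $D_1,D_2,D_3$ and functions $f_1,f_2,f_3$ such that $f_s$ solves $D_t$ whenever $s\ne t$, while no function solves all three tables.*

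**Proof.** Suppose that the last removal was made in Step 3, with $q=2^{|L|}$. The previous value of $N$ exceeded $q$, since the present one is not 1. Partition $\{1,\dots,q+1\}$ into nonempty sets $Z_1,Z_2,Z_3$. In terms of the previous stage, let $D_s$ have the cells $C_t$, $t\in Z_s$, and let $f_s$ have the slices $g_t$ with $t\le q+1$, $t\notin Z_s$. Solving all three tables would require $q+1$ slices.

Suppose that it was made in Step 4. An $\{a,b\}$-table is a bipartite graph with labeled edges. Consider the path labeled $1,0,1$, the path labeled $0,1,0$, and the hexagon labeled $1,1,1,0,0,0$. Conjunction, disjunction and exclusive-or fail on the first, second and third of these, respectively, and each solves the other two (see [4, Propositions 4–6]). These three functions represent the three orbits of proper binary matrices, so one of them dominates any given function of two variables. Hence no function solves all three graphs. It remains to apply (2) at the previous stage. $\square$

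## 5. Tractable schemes

All classes and cells of an instance can be found in time $O(mn)$ by radix sorting.

Suppose first that CLASSIFY stops in Step 0. If all indices are below $a$, a solution exists exactly when no $a$-class contains both labels. Otherwise let $b$ be the exceptional index. Every $h_l$ with $l\ne b$ is constant on $a$-classes, so $h_b$ must separate the true examples from the false ones within each $a$-class. This is also sufficient: $h_a$ and $h_{a'}$ can report the labels belonging to $h_b=0$ and $h_b=1$, and $g$ can select between them.

To find such an $h_b$, introduce a variable $z_A$ for each $a$-class $A$ containing both labels, and require that $h_b(e)\oplus z_A$ be the label of $e$ for all $e\in A$. These $O(m)$ equations have two unknowns each and are solved by propagation, much as in [4, Section 4].

Suppose next that it stops in Step 2. We follow its run. At each stage, for every cell determined by the current set $J$, we list all functions on $\{0,1\}^K$ that solve this cell. The lists have bounded length and are trivial to compute when $K=\emptyset$. After a removal, each new cell is a union of old cells, and we test each function $g$ on it by Proposition 1.

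- After Step 3, we check that the list of every old cell contains a slice of $g$.
- After Step 4, we take a Boolean variable for each $a$-class and each $b$-class. Every old cell forbids those values $(\alpha,\beta)$ of its two variables for which $g^{(\alpha,\beta)}$ is not on its list. This is an instance of 2-SAT, solvable in linear time [1].

Each stage takes time $O(m)$. At the end, a solution exists exactly when all lists are nonempty. For $J=\emptyset$ this is clear, since there is only one cell. For $N=1$ it follows from Proposition 1, because every nonempty list contains $g_1$. We have proved:

**Proposition 4.** *If CLASSIFY answers easy, then DEC($\mathcal R$) can be solved in time $O(mn)$.*

## 6. Realizing a table within a pattern

A table need not come from sets conforming to $\mathcal R$. For instance, if the pattern forces $S_1\subseteq S_2\cup S_3$, then the 2-class and the 3-class of a vector determine its 1-class. We overcome this by adapting the partite construction of Nešetřil and Rödl [9].

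For a word $w$ containing the symbol $*$, let $w(x)$ be the result of replacing every $*$ by $x$. The Hales–Jewett theorem [7] states that for every finite nonempty set $A$ there is a $d$ with the following property: for every 2-coloring of $A^d$, there is a word $w\in(A\cup\{*\})^d$ containing $*$ such that all $w(x)$, $x\in A$, have the same color.

A *realization* of an $I$-table $H$ on $E$ consists of a finite set $\Omega$, a map $\varphi:\Omega\to E$, and a *coordinate* function $\xi_R$ on $\Omega$ for every region $R$. Writing $x\equiv_l y$ when $\xi_R(x)=\xi_R(y)$ for all $R\ni l$, we require

$$x\equiv_l y\ \Longrightarrow\ \varphi(x)\text{ and }\varphi(y)\text{ are in the same }l\text{-class}.\tag{3}$$

We regard $\Omega$ as an $I$-table, with classes given by the relations $\equiv_l$ and labels inherited through $\varphi$.

**Proposition 5.** *Every $I$-table without a solution has a realization without a solution.*

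**Proof.** Start with $\Omega_0=E$, taking $\varphi$ and all $\xi_R$ to be the identity. Every $\equiv_l$ is equality, so (3) holds. We perform the following step once for every index $l$ and every $l$-class $P$ of $H$.

Let $\Omega$ be the current realization, put $A=\varphi^{-1}(P)$, and choose $d$ as above. Let $\Omega'$ consist of all pairs $(w,x)$, where $w\in(A\cup\{*\})^d$ contains $*$ and $x\in\Omega$. Put $\varphi'(w,x)=\varphi(x)$ and

$$\xi'_R(w,x)=\begin{cases}\xi_R\text{ applied to each letter of }w(x),& l\in R,\\ (w,\xi_R(x)),& l\notin R.\end{cases}$$

To check (3), suppose that $(w,x)\equiv_t(w',y)$.

If $t\not\preceq l$, some region contains $t$ but not $l$, so $w=w'$. Then $\xi_R(x)=\xi_R(y)$ for every $R\ni t$. This is immediate when $l\notin R$, and is seen at a starred position when $l\in R$. Thus $x\equiv_t y$, and (3) for $\Omega$ applies.

If $t\preceq l$, the words $w(x)$ and $w'(y)$ are related by $\equiv_t$ letter by letter. If $w$ and $w'$ have a common starred position, then again $x\equiv_t y$. Otherwise $x\equiv_t x'$ and $y\equiv_t y'$ for some $x',y'\in A$. Both $\varphi(x)$ and $\varphi(y)$ then belong to the $t$-class containing $P$. So $\Omega'$ is a realization.

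Now take any solution $g,(h'_t)$ of $\Omega'$. The value $h'_l(w,x)$ depends only on $w(x)$, and hence defines a 2-coloring of $A^d$. Choose $w$ by the Hales–Jewett theorem and put $h_t(x)=h'_t(w,x)$ for all $t$. Since $x\equiv_t y$ implies $(w,x)\equiv_t(w,y)$, this is a solution of $\Omega$. In it, $h_l$ is constant on $\varphi^{-1}(P)$. Moreover, if some $h'_t$ was constant on the preimage of a class of $H$, then so is $h_t$.

Going back through all the steps, a solution of the last realization yields a solution of $\Omega_0=E$ in which every $h_l$ is constant on every $l$-class of $H$. This would be a solution of $H$. $\square$

The realization may be enormous, but we shall apply Proposition 5 only to one fixed table for each pattern.

## 7. A reduction from hypergraph coloring

The reductions in [4] start from hypergraph 2-coloring. We need the stronger theorem of Dinur, Regev and Smyth [6]: for every constant $\kappa\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $\kappa$-colorable. As in Barto, Bulín, Krokhin and Opršal [3], the gap lets us use the entire behavior of a solution on a piece of bounded size as one color.

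Let $i,j$ be incomparable indices of a table whose examples are divided into *parts* $E_0,E_1,E_2,E_3$, where $E_0$ may be empty. An $l$-class is a *port* if $l\preceq i$, $l\not\preceq j$, and the class is disjoint from $E_0$. The table is a *gadget* if the following conditions hold.

**(G1)** It has no solution.

**(G2)** For $l\not\preceq j$, every $l$-class that is not a port lies within one part.

**(G3)** There is one function $g$ such that, for every nonconstant $c=(c_1,c_2,c_3)\in\{0,1\}^3$, there are maps $h^c_l:E\to\{0,1\}$ for which $g((h_l^c(e))_l)$ is always the label of $e$, and:

- $h_l^c=0$ if $l$ is below both $i$ and $j$;
- $h_l^c$ is constant on every $l$-class that is not a port;
- if the $l$-class $P$ is a port, then $h_l^c=\psi_{l,P}(c_s)$ on $P\cap E_s$, where the function $\psi_{l,P}$ depends on neither $c$ nor $s$.

**Proposition 6.** *If some $I$-table is a gadget, then DEC($\mathcal R$) is NP-complete, even with all regions occupied.*

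**Proof.** Fix a realization $\Omega$ of the gadget that has no solution, and put $\kappa=2^{k|\Omega|}$. Let a 3-uniform hypergraph be given, with the vertices of each edge ordered.

For every edge $\Delta=(v_1,v_2,v_3)$ and every $x\in\Omega$ we create a vector with the label of $x$. Let $\varphi(x)\in E_s$. The *first tag* of the vector is $v_s$ if $s\ge1$, and $\Delta$ if $s=0$. Its *second tag* is $\Delta$. Each region $R$ receives its own nonempty block of variables, which encodes

- the coordinate $\xi_R(x)$,
- the first tag, if $j\notin R$,
- the second tag, if $i\notin R$.

Let $S_l$ be the union of the blocks of the regions containing $l$. The projection on $S_l$ then records precisely the $\equiv_l$-class of $x$, the first tag if $l\not\preceq j$, and the second tag if $l\not\preceq i$. The construction takes polynomial time.

As $i,j$ are incomparable, both tags occur in the whole vector. Equal vectors therefore come from examples of the gadget that lie in the same part and share all their classes. By (G3) these have the same label, so $T\cap F=\emptyset$.

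Suppose that the hypergraph has a proper 2-coloring, and let $c(\Delta)$ be the triple of colors on $\Delta$. Assign the values $h_l^{c(\Delta)}(\varphi(x))$ to the vector of $(\Delta,x)$. We must show that two vectors with the same projection on $S_l$ receive the same $l$-th value. By (3) they come from one $l$-class $P$ of the gadget.

- If $l$ is below both $i$ and $j$, both values are 0.
- If $P$ is a port, both first tags are the same vertex, and both values are $\psi_{l,P}$ of its color.
- Otherwise $l\not\preceq i$, or else $l\not\preceq j$ and $P\subseteq E_0$ by (G2). In either case the projection determines $\Delta$, and $h_l^{c(\Delta)}$ is constant on $P$.

Hence the required extension exists.

Conversely, suppose that an extension of scheme (1) exists. For $l\preceq i$ with $l\not\preceq j$, let $z_l(v,x)$ be the string on $S_l$ that encodes the coordinates of $x$ and the first tag $v$. Color each vertex $v$ by the list of all values $h_l(z_l(v,x))$, for these $l$ and all $x\in\Omega$. At most $\kappa$ colors are used.

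Assume that an edge $\Delta$ is monochromatic, and let $h'_l(x)$ be the value of $h_l$ on the vector of $(\Delta,x)$. Let $x\equiv_l y$, and let $P$ be the $l$-class containing $\varphi(x)$ and $\varphi(y)$. If $l\preceq j$ or $P$ lies within one part, the two projections on $S_l$ coincide. Otherwise $P$ is a port, and the projections are $z_l(v_s,x)$ and $z_l(v_t,x)$ for some vertices $v_s,v_t$ of $\Delta$. These vertices have the same color.

In all cases $h'_l(x)=h'_l(y)$, so $\Omega$ has a solution, a contradiction. The hypergraph is therefore $\kappa$-colorable, and [6] applies. $\square$

In the next two sections CLASSIFY has answered *hard*, and $J,K,N$ have their final values. Thus $N\ge2$ and $J$ has at least two maximal groups.

It is enough to find a gadget among the $J$-tables. Indeed, if $H$ is one, then so is $H^+$, with the inherited parts. Condition (G1) follows from (2). Condition (G2) holds because the new classes lie within single copies of $C_1$ or $C_2$. For (G3), use $g^+$ and fixed solutions of $C_1,C_2$ by $g_1,g_2$.

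When all indices in a set $X$ have the same classes, we call these *$X$-classes*. We read the bits $(h_l)_{l\in X}$ as a *color* in $\{0,\dots,2^{|X|}-1\}$.

## 8. Schemes with at least three maximal groups

Let $X,Y$ be two smallest maximal groups of $J$, and let $Z$ be the union of the other maximal groups. All indices of $Z$ will have the same classes. Choose $i\in X$ and $j\in Y$, and put $p=2^{|X|}$, $q=2^{|Y|}$. At least $\max(p,q)$ colors are available for $Z$.

A nonmaximal index $l\in J$ receives the single class $E$ if $l\preceq j$. It receives the classes $E_0$ and $E\setminus E_0$ if $l\preceq i$ and $l\not\preceq j$. Otherwise its classes are the four parts.

Every $Z$-class will be a *pair* $[x,y\mid x',y']$ lying within one part. It consists of a true example in the $X$-class $x$ and the $Y$-class $y$, and a false example in the classes $x'$ and $y'$. In any solution, $x,x'$ must have different colors or $y,y'$ must have different colors.

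Take $X$-classes $u,u_0,u_1,x_1,x_2,x_3$ and $Y$-classes $z_0,z_1,y_1,y_2,y_3$, and form the pairs

$$\begin{aligned}
&[u_0,z_0\mid u_1,z_0]&&\text{in }E_1,\\
&[u_\varepsilon,z_\varepsilon\mid u,y_s]&&\text{in }E_s\quad(\varepsilon=0,1;\ s=1,2,3),\\
&[x_s,y_s\mid x_{s+1},y_{s+2}]&&\text{in }E_0\quad(s=1,2,3).
\end{aligned}\tag{4}$$

The last line, with subscripts modulo 3, is the configuration used in [4, Section 6].

We also restrict each of the families $\{u,u_0,u_1\}$, $\{x_1,x_2,x_3\}$ and $\{z_0,z_1,y_1,y_2,y_3\}$ to two colors. For the first family, add $X$-classes $w_2,\dots,w_{p-1}$. Put in $E_1$ all pairs $[w_\gamma,z_0\mid w,z_0]$, where $w$ is a member of the family or is $w_\delta$ with $\delta<\gamma$. For the second family do the same in $E_0$, with new classes. For the third, add new $Y$-classes $w_2,\dots,w_{q-1}$ and put the analogous pairs $[x_1,w_\gamma\mid x_1,w]$ in $E_0$. In each case the added classes need distinct colors that do not occur in the family, which leaves at most two.

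Every $X$-class lies within $E_0$ or is disjoint from it, and every $Z$-class lies within one part. It follows that we have a $J$-table satisfying (G2).

Suppose that it has a solution. The colors of $u_0,u_1$ differ, so $u$ has the color of some $u_\varepsilon$. By the second line of (4), every $y_s$ differs in color from $z_\varepsilon$. Hence $y_1,y_2,y_3$ have the same color. The third line then forces three distinct colors on $x_1,x_2,x_3$, which is impossible. This proves (G1).

For (G3), let $\alpha,\beta,\gamma$ denote the colors of $X,Y,Z$, and define

$$g=1\iff \alpha=\beta=\gamma\le1,\ \text{ or }\ \gamma\ge2\text{ and }\gamma\in\{\alpha,\beta\}.$$

All nonmaximal indices receive 0. Give $u_\varepsilon$ and $z_\varepsilon$ the color $\varepsilon$, and each $w_\gamma$ the color $\gamma$. Give $u$ the color $c_s$ in $E_s$, and give $x_s$ and $y_s$ the color $1-c_s$.

In each pair of (4), the two classes of the true example have a common color, which we give to the pair. Its false example then has $g=0$. For the third line of (4), this is because $c$ is nonconstant. An added pair whose true example lies in $w_\gamma$ receives the color $\gamma$, and its false example involves only smaller colors. Thus (G3) holds, and we conclude:

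**Proposition 7.** *If CLASSIFY answers hard with at least three maximal groups in $J$, then some $I$-table is a gadget.*

## 9. Schemes with two maximal groups

Let $i,j$ represent the two maximal groups of $J$, and put

$$U=\{l\in J\mid l\not\preceq j\},\qquad W=\{l\in J\mid l\not\preceq i\}.$$

These sets are disjoint and upward closed in $J$, with $i\in U$ and $j\in W$. We may assume that $|U|\le|W|$. Since Step 4 did not apply, $|W|\ge2$.

The other indices of $J$ are below both $i$ and $j$. They receive a single class, and the value 0 in (G3). The indices of $U$ share one partition, whose classes we call *columns*. There are three cases.

### 9.1. The case $|U|\ge2$

We represent the edges of a graph by rows, as in [5]. Let $q=2^{|U|}\ge4$, and take the complete graph on columns $u,y_1,\dots,y_q$. Each edge gives a $W$-class with two examples, a true one in one of its end columns and a false one in the other. The example in column $u$ of the edge $uy_t$ belongs to $E_{\min(t,3)}$, and all other examples belong to $E_0$.

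Condition (G2) is clear. A solution would properly color a complete graph on $q+1$ vertices with $q$ colors, so (G1) holds.

For (G3), give $u$ the color $c_s$ in $E_s$. Choose $s,s'$ with $c_s=0$ and $c_{s'}=1$. Color $y_s$ with 1, $y_{s'}$ with 0, and the other $y_t$ with the distinct colors $2,\dots,q-1$. The two examples of every edge now have different column colors. Give each $W$-class the column color of its true example, and let $g$ test the two colors for equality.

### 9.2. The case $U=\{i\}$, $K\ne\emptyset$

Here we build an $I$-table directly. Let $E_0=\emptyset$, and let $E_1,E_2,E_3$ be disjoint copies of the tables $D_1,D_2,D_3$ of Proposition 3. Every index of $J$ has a single class. The $i$-class is a port, so (G2) holds. In a solution one slice would solve all three tables, which gives (G1).

Since $|W|\ge2$, the color $\gamma$ of $W$ can represent any residue modulo 3. Let $g$ have the slice $f_{\gamma+h_i}$, with subscripts modulo 3. Given a nonconstant $c$, let $\varepsilon$ be the value occurring twice in it, and let $r$ be the position of the other value. Put $h_i=c_s$ on $E_s$, and choose $\gamma\equiv r-\varepsilon\pmod 3$.

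The two parts $E_s$ with $s\ne r$ use the slice $f_r$, and $E_r$ uses a slice $f_t$ with $t\ne r$. By Proposition 3 each part is solved by its slice, which proves (G3).

### 9.3. The case $U=\{i\}$, $K=\emptyset$

Since Step 0 did not apply, no other index is equivalent to $j$. We call the $j$-classes *rows*. The indices of the nonempty set $W\setminus\{j\}$ share a coarser partition into *blocks*.

For $\varepsilon=0,1$ take columns $u^\varepsilon$ and $y_0^\varepsilon,y_1^\varepsilon,y_2^\varepsilon,y_3^\varepsilon$, with the identifications $y_0^0=y_0^1=y_0$ and $y_3^0=y_3^1=y_3$. One block, placed in $E_1$, has a single row, with a true example in $u^0$ and a false one in $u^1$. For each $\varepsilon$ and each $s=1,2,3$ there is also a block $B(\varepsilon,s)$ with three rows:

1. a true example in $y_3$ and a false example in $y_0$;
2. true examples in $y_{s-1}^\varepsilon$ and $y_s^\varepsilon$;
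3. a false example in $u^\varepsilon$.

The first two rows belong to $E_0$ and the third to $E_s$. The columns $u^0,u^1$ are ports, and (G2) holds.

In a solution, $h_i(u^0)\ne h_i(u^1)$ and $h_i(y_0)\ne h_i(y_3)$. Choose $\varepsilon$ with $h_i(u^\varepsilon)=h_i(y_3)$, and then $s$ with $h_i(y_{s-1}^\varepsilon)\ne h_i(y_s^\varepsilon)$. On each row of $B(\varepsilon,s)$, the function $g$ reduces to a function of $h_i$. At most two such functions occur, since only $h_j$ distinguishes the rows.

However, row 1 needs the nonconstant function equal to 1 at $h_i(y_3)$, row 2 needs the constant 1, and row 3 needs a function equal to 0 at $h_i(y_3)$. These are three different functions, so (G1) holds.

For (G3), let one bit from $W\setminus\{j\}$ select between $g=h_i\oplus h_j$ and $g=h_i\vee h_j$. Put $h_i(u^\varepsilon)=c_s\oplus\varepsilon$ in $E_s$. For each $\varepsilon$ choose $r_\varepsilon$ with $c_{r_\varepsilon}=\varepsilon$, and let $h_i(y_t^\varepsilon)=1$ exactly when $t\ge r_\varepsilon$.

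In $B(\varepsilon,r_\varepsilon)$ use the disjunction, with $h_j=0,1,0$ on the three rows. In every other block use exclusive-or. On each of its rows, the sum modulo 2 of the label and $h_i$ is constant, and we take this constant as $h_j$. This proves (G3).

The three cases together give:

**Proposition 8.** *If CLASSIFY answers hard with two maximal groups in $J$, then some $I$-table is a gadget.*

Theorem 1 now follows from Propositions 4 and 6–8.

## 10. Scheme $f=g(S_0,h_1(S_1),h_2(S_2))$ with small $S_0$

We combine the enumeration of [4, Section 8] with the auxiliary variables used for positive schemes in [4, Section 12].

Each projection $w$ on $S_0$ has its own function $g_w$ of two variables. If only one label occurs at $w$, we take $g_w$ constant and discard these examples. Otherwise $g_w$ is nonconstant and is of one of six types. It is exclusive-or, or the negation of exclusive-or, or it becomes positive after one of the four ways of complementing its arguments.

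Fix a type for every $w$, and treat the values of $h_1,h_2$ as unknowns. For the first two types, each example prescribes the parity of two unknowns.

For the other four types, let $X,Y$ be the suitably complemented unknowns of an example. A nonconstant positive function is specified by its values $p_w$ at $(1,0)$ and $q_w$ at $(0,1)$. These are arbitrary, and we take them as further unknowns. A true example and a false example impose, respectively,

$$(X\vee Y)(X\vee q_w)(Y\vee p_w)=1,\qquad (\bar X\vee\bar Y)(\bar X\vee\bar p_w)(\bar Y\vee\bar q_w)=1.$$

Hence an extension exists exactly when one of at most $6^\nu$ instances of 2-SAT, each of size $O(m)$, is satisfiable. Together with the initial sorting and [1], this proves Theorem 2.

## 11. Conclusions

We have classified the decomposability problem for all fixed patterns when the component functions are unrestricted. Table 1 shows the outcome for three sets.

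**Table 1.** Schemes with three sets

| Inclusions forced by the pattern | $g(S_0,h_1(S_1),h_2(S_2))$ | $g(h_1(S_1),h_2(S_2),h_3(S_3))$ |
|---|---|---|
| One set contains the other two | $O(mn)$ | $O(mn)$ |
| One set lies in the other two | $O(mn)$ | $O(mn)$ |
| Two equal sets, the third incomparable | $O(mn)$ if $S_0$ is one of the two, otherwise NP-complete | $O(mn)$ |
| Exactly one inclusion | $O(mn)$ if $S_0$ is the larger set, otherwise NP-complete | NP-complete |
| No inclusion | NP-complete | NP-complete |

The corresponding question for positive or Horn schemes is not settled here. These restrictions link the values of $h_l$ in different cells, so Proposition 1 no longer applies. It would also be interesting to know which hard patterns become tractable when some regions contain only a few variables, as happens in Theorem 2.
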